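# A uniform integrability criterion for the maximum principle in mixed constrained control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control problems with Lipschitz dynamics and cost. The mixed constraints are continuously differentiable with bounded gradients, and their equality part is uniformly regular. A Mangasarian–Fromovitz condition, with a suitably integrable constant, is imposed only along the optimal process and only on the active constraints. This alone does not yield a maximum principle, even in the full rank form proposed by de Pinho (2003), and we identify what is missing.

Let $\sigma(t,h)$ be the distance from the optimal control to the controls that are feasible at the optimal state and satisfy the inequalities with margin $h$. Suppose that $\sigma(\cdot,h)\to0$ uniformly, and that $\sigma(\cdot,h)/h$, weighted by the Lipschitz rank of the data in the control, is uniformly integrable along some sequence $h\downarrow0$. Then the maximum principle holds with an absolutely continuous costate, integrable multipliers, the joint Clarke subdifferential and a Weierstrass condition at qualified controls.

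The criterion is also necessary for the principle to hold for all dynamics and costs, under two provisos: the control set is convex or the full rank condition holds, and some state direction increases all the inequality functions at a uniform rate without affecting the equalities.

*Keywords:* Optimal control; Mixed constraints; Maximum principle; Nonsmooth analysis; Uniform integrability

## 1. Introduction

This paper asks when the mixed constraints that are inactive at an optimal process may be left out of the regularity hypothesis of the maximum principle. We work with the problem

$$
\text{(P)}\quad\begin{cases}
\text{Minimize } l(x(0),x(1))+\int_0^1L(t,x(t),w(t))\,dt\\
\text{subject to}\\
\dot x(t)=f(t,x(t),w(t))&\text{a.e.},\\
b(t,x(t),w(t))=0,\quad g(t,x(t),w(t))\le0&\text{a.e.},\\
w(t)\in W(t)&\text{a.e.},\\
(x(0),x(1))\in C,
\end{cases}
$$

where $x\in\mathbb R^n$, $w\in\mathbb R^d$, and $b$, $g$ take values in $\mathbb R^{m_b}$, $\mathbb R^{m_g}$.

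A *process* is a pair $(x,w)$, with $x\in W^{1,1}$ and $w$ measurable, which satisfies the constraints and along which $L$ is integrable. Given a reference process $(\bar x,\bar w)$, $\varepsilon>0$ and $R\in[\varepsilon,\infty]$, put
$$T_{\varepsilon,R}(t)=(\bar x(t)+\varepsilon B)\times(\bar w(t)+RB),\qquad T_\varepsilon(t)=T_{\varepsilon,\varepsilon}(t),$$
where $B$ is the closed unit ball. We call $(\bar x,\bar w)$ an *$(\varepsilon,R)$-minimizer* if it has least cost among the processes that lie in $T_{\varepsilon,R}(t)$ a.e. It is a *weak local minimizer* if this holds for some $R=\varepsilon$. A bar over a function means evaluation at $(t,\bar x(t),\bar w(t))$.

Suppose that $w=(u,v)$ and $W(t)=\mathbb R^{d_1}\times V(t)$. The classical hypothesis is uniform full rank of the $u$-Jacobian of the equalities together with all the inequalities, or all the nearly active ones (see [8] and its references). De Pinho [7, Theorem 3.1] states a weak maximum principle in which uniform full rank is required only of

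$$\Upsilon(t)=\begin{bmatrix}\nabla_u\bar b(t)\\ \big(\nabla_u\bar g_i(t)\big)_{i\in\mathcal I_a(t)}\end{bmatrix},\qquad \mathcal I_a(t)=\{i:\bar g_i(t)=0\}.$$

That statement is false without a further hypothesis. Consider the following problem with free endpoints:

$$\text{Minimize }-\tfrac12x(0)+\int_0^1|w|\,dt\quad\text{subject to}\quad \dot x=0,\quad x\le w^2+t^2.\tag{1}$$

If $x\equiv h\in(0,1]$, then $\int_0^1|w|\,dt\ge\int_0^{\sqrt h}\sqrt{h-t^2}\,dt=\pi h/4>h/2$. Hence $(0,0)$ is a weak local minimizer. The constraint is inactive for $t>0$, so the rank hypothesis holds vacuously. (To avoid an empty matrix, add a control $w_2$ and the equality $w_2=0$.) The multiplier of the inequality vanishes a.e., and the weak maximum principle gives $\dot p=0$, $p(1)=0$ and $p(0)=-\lambda/2$. So $\lambda=0$ and $p\equiv0$.

The proof in [7] obtains nontriviality from the claim, in its Lemma 4.1, that a vector $e_k$ has unit length. This is not guaranteed when the penalty is positive only because an inequality is violated. The underlying phenomenon is known: in [2, Example 3.3], taken from [3], a constraint active at one instant requires a singular multiplier.

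Later work has gone in two directions.

- One direction keeps an absolutely continuous costate. It uses Mangasarian–Fromovitz conditions [9], constant rank [1], the bounded slope condition of Clarke and de Pinho [6], or calmness with a weak basic qualification [12]. The hypotheses in [6,12] concern a whole tube around the optimal process, or all its cluster points. The asymptotic qualification of [13] is used together with an assumed integrable bound involving approximate multipliers.
- The other direction, originating with Dubovitskii and Milyutin, drops regularity and admits measures or charges as multipliers [3,10]. These live at the *phase points*, where the control gradients of the constraints degenerate. For smooth problems with one inequality, [2] gives sufficient conditions for nondegeneracy and for the charge to vanish.

We show that the validity of the principle is governed by the cost of moving the control to strict feasibility. This cost, divided by the margin gained, must not concentrate on small sets of times. Theorem 3.1 adds this hypothesis to those of [7], weakens the rank condition and strengthens the conclusions. Theorem 3.2 shows that, under the two provisos in the abstract, the added hypothesis cannot be weakened.

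For example, replace $t^2$ by $t$ in (1). The gradients and active sets along $(0,0)$ do not change. There is still a phase point at $t=0$, and the bounded slope condition still fails on every tube. Yet the principle now holds at $(0,0)$, whenever it is a weak local minimizer, for all uniformly Lipschitz dynamics and costs and all closed endpoint sets. To our knowledge, no earlier condition on the constraints distinguishes these two cases.

As in [4,7], the proof applies Ekeland's principle to a cost of maximum type. It also uses Clarke's bounded slope inequality [5,6]. The new element is that this inequality is needed only on boxes of vanishing size, which may be centred away from $\bar w$. The form of Theorem 3.2 follows the idea of a weakest constraint qualification due to Gould and Tolle [11].

## 2. Preliminaries

We write $|\cdot|$ for Euclidean and induced matrix norms, $[a]^+=\max\{a,0\}$, and $[\phi,\psi]$ for the function $(\phi(\cdot),\psi(\cdot))$. The limiting normal cone is $N_A$ and the limiting subdifferential is $\partial$. For Lipschitz functions, $\operatorname{co}\partial$ is the Clarke subdifferential. Unless indicated, derivatives of functions of $(t,x,w)$ are taken in $z=(x,w)$.

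We use the sum and maximum rules, the closed graph property of $N_A$ and $\partial$, and the standard measurable selection theorems [14,15]. If $A$ is closed and $z\notin A$, each element of $\partial\operatorname{dist}_A(z)$ is a unit normal to $A$ at a point nearest to $z$.

The following hypotheses refer to $(\bar x,\bar w)$, $\varepsilon$ and $R$.

**(H1)** $[L,f]$ is measurable in $t$. There are integrable functions $k_0\ge0$ and $k>0$ such that, for a.e. $t$,
$$|[L,f](t,x,w)-[L,f](t,x',w')|\le k_0(t)|x-x'|+k(t)|w-w'|\quad\text{on }T_{\varepsilon,R}(t).$$

**(H2)** $C$ is closed, and $l$ is Lipschitz on $(\bar x(0)+\varepsilon B)\times(\bar x(1)+\varepsilon B)$.

**(H3)** The graph of $W$ is $\mathcal L\times\mathcal B$ measurable, and $W(t)\cap(\bar w(t)+RB)$ is closed for a.e. $t$.

We need the following case of the extended Euler–Lagrange condition ([15, Theorem 7.4.1]; see also [5, Theorem 3.1.1]). Let $F(t,X)$ be an $\mathcal L\times\mathcal B$ measurable multifunction with nonempty closed values, such that
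$$F(t,X)\subset F(t,X')+k_F(t)|X-X'|B,\qquad k_F\in L^1.$$
Let $X_*$ minimize a Lipschitz function $\Phi(X(0),X(1))$ over all solutions of $\dot X\in F(t,X)$. Then there is $P\in W^{1,1}$ with $(P(0),-P(1))\in\partial\Phi(X_*(0),X_*(1))$ such that, a.e.,
$$\dot P\in\operatorname{co}\{\eta:(\eta,P)\in N_{\operatorname{gph}F(t,\cdot)}(X_*,\dot X_*)\},\qquad P\cdot\dot X_*=\max_{Y\in F(t,X_*)}P\cdot Y.$$
The cost multiplier equals one because the endpoints are free. In control form the result reads as follows.

**Proposition 2.1.** *Let $\Psi$ be Lipschitz and $k>0$ integrable. Let $[\Lambda,f]$ be measurable in $t$ and globally Lipschitz in $(x,w)$ with integrable rank. Suppose that $(x_*,w_*)$ minimizes $\Psi(x(0),x(1))+\int_0^1\Lambda(t,x,w)\,dt$ among the solutions of $\dot x=f(t,x,w)$ along which $\Lambda$ and $k|w-w_*|$ are integrable. Then there is $p\in W^{1,1}$ with $(p(0),-p(1))\in\partial\Psi(x_*(0),x_*(1))$ such that, for a.e. $t$,*
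$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,0)\in\partial(\Lambda-p(t)\cdot f)(t,x_*(t),w_*(t))\}$$
*and $w_*(t)$ minimizes $(\Lambda-p(t)\cdot f)(t,x_*(t),\cdot)$ over $\mathbb R^d$.*

**Proof.** Apply the quoted result with $X=(x,y,y')$, $\Phi=\Psi+y(1)-y(0)$ and
$$F(t,X)=\{(f(t,x,w),\ \Lambda(t,x,w),\ k(t)(w-w_*(t))):w\in\mathbb R^d\}.$$
Since $F$ does not depend on $(y,y')$, we get $P=(p,-1,0)$. Up to an affine change of coordinates and the free variables $(y,y')$, the graph of $F(t,\cdot)$ is the graph of the Lipschitz map $[f,\Lambda](t,\cdot,\cdot)$. By scalarization [14, 9.24], $((\eta,0),(p,-1))$ is normal to that graph exactly when $(\eta,0)\in\partial(\Lambda-p\cdot f)$. □

**Lemma 2.2.** *Let $p_j\in W^{1,1}$, with $p_j(1)$ bounded and $\dot p_j(t)\in\operatorname{co}D_j(t)$ a.e., where $D_j(t)\subset\rho(t)B$ and $\rho\in L^1$. Along a subsequence, $p_j$ converges uniformly to some $p\in W^{1,1}$, and $\dot p(t)\in\operatorname{co}D_\infty(t)$ a.e. Here $D_\infty(t)$ is the set of cluster points, along that subsequence, of sequences $\eta_j\in D_j(t)$.*

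**Proof.** The Dunford–Pettis and Arzelà–Ascoli theorems give a subsequence with $p_j\to p$ uniformly and $\dot p_j\to\dot p$ weakly in $L^1$. By Mazur's theorem, suitable convex combinations of the tails of $(\dot p_j)$ converge a.e. to $\dot p$. The set $D_\infty(t)$ is compact, and for each $\delta>0$ we have $D_j(t)\subset D_\infty(t)+\delta B$ for large $j$. The claim follows. □

## 3. Main results

A point $z=(x,w)$ is *feasible at $t$* if $b(t,z)=0$, $g(t,z)\le0$ and $w\in W(t)$. For such a point, let
$$\mathcal M(t,z)=\{(q,r,\zeta):\ q\in\mathbb R^{m_b},\ r\le0,\ r\cdot g(t,z)=0,\ \zeta\in N_{W(t)}(w)\}.$$
A feasible point is *$\mu$-qualified* if

$$|(q,r)|\le\mu\,|\nabla_w(q\cdot b+r\cdot g)(t,z)-\zeta|\quad\text{for all }(q,r,\zeta)\in\mathcal M(t,z).\tag{2}$$

It is *qualified* if (2) holds for some $\mu>0$. This is the Mangasarian–Fromovitz condition in the control, and it involves only the constraints active at $z$.

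For $h>0$ define, with $\inf\emptyset=\infty$,
$$\sigma(t,h)=\inf\big\{|w-\bar w(t)|:\ w\in W(t)\cap(\bar w(t)+\varepsilon B),\ b(t,\bar x(t),w)=0,\ g_i(t,\bar x(t),w)\le-h\ \ \forall i\big\}.$$
This function is nondecreasing in $h$. Under (H3) and (H4) below, it is measurable in $t$ and the infimum is attained when finite.

**(H4)** $[b,g]$ is measurable in $t$ and, for a.e. $t$, continuously differentiable on $T_{\varepsilon,R}(t)$. There is $K\ge1$ such that $|\nabla[b,g]|\le K$ on $T_\varepsilon(t)$ for a.e. $t$.

**(H5)** There is $M\ge1$ such that, for a.e. $t$,
$$|q|\le M|\nabla_w(q\cdot b)(t,x,w)-\zeta|$$
for all feasible $(x,w)\in T_\varepsilon(t)$, all $q$ and all $\zeta\in N_{W(t)}(w)$.

**(H6)** There is a measurable $\kappa\ge1$, with $k\kappa\in L^1$, such that $(\bar x(t),\bar w(t))$ is $\kappa(t)$-qualified for a.e. $t$.

**(H7)** (a) $\operatorname{ess\,sup}_t\sigma(t,h)\to0$ as $h\downarrow0$.
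(b) For some sequence $h_j\downarrow0$, the functions $k(\cdot)\sigma(\cdot,h_j)/h_j$ are uniformly integrable.

All these hypotheses persist when $\varepsilon$ and $R$ are reduced.

**Theorem 3.1.** *Let $(\bar x,\bar w)$ be an $(\varepsilon,R)$-minimizer for* (P), *and assume* (H1)–(H7). *Put*
$$H_\lambda(t,x,p,q,r,w)=(p\cdot f+q\cdot b+r\cdot g-\lambda L)(t,x,w).$$
*Then there are $\lambda\ge0$, $p\in W^{1,1}$ and integrable functions $q,r,\zeta$ such that:*

(i) $\lambda+|p(t)|>0$ *for every* $t\in[0,1]$;

(ii) $(-\dot p(t),\dot{\bar x}(t),\zeta(t))\in\operatorname{co}\partial_{x,p,w}H_\lambda(t,\bar x(t),p(t),q(t),r(t),\bar w(t))$ *a.e.*;

(iii) $\zeta(t)\in\operatorname{co}N_{W(t)}(\bar w(t))$ *a.e.*;

(iv) $r(t)\le0$ *and* $r(t)\cdot\bar g(t)=0$ *a.e.*;

(v) $(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\partial l(\bar x(0),\bar x(1))$;

(vi) *for a.e. $t$, and every $w$ such that $|w-\bar w(t)|<R$ and $(\bar x(t),w)$ is qualified,*
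$$(p(t)\cdot f-\lambda L)(t,\bar x(t),w)\le(p(t)\cdot f-\lambda L)(t,\bar x(t),\bar w(t)).\tag{3}$$

*Moreover,*
$$|(q(t),r(t))|\le\kappa(t)k(t)\,(\lambda+|p(t)|)\quad\text{a.e.}\tag{4}$$

To compare this with [7], note that the hypotheses there include the following.

**(R)** $W(t)=\mathbb R^{d_1}\times V(t)$. The map $[b,g]$ is measurable in $t$. Its gradient is essentially bounded along $(\bar x,\bar w)$ and has a modulus of continuity on $T_\varepsilon(t)$ independent of $t$. The function $\det\Upsilon(t)\Upsilon(t)^{\mathrm T}$ is essentially bounded away from zero.

Under (R) there is $s_0>0$ such that $|\Upsilon(t)^{\mathrm T}y|\ge s_0|y|$ for all $y$ and a.e. $t$. Also, elements of $\operatorname{co}N_{W(t)}$ have zero $u$-component. So (H4)–(H6) hold for small $R=\varepsilon$, with $\kappa$ constant. Conditions (i)–(v) then give conditions (i)–(v) of [7, Theorem 3.1], and (vi) is additional.

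If $W(t)$ is convex, (H6) follows from the other hypotheses. Indeed, let $\kappa_0(t)=\liminf_j\sigma(t,h_j)/h_j$. Fatou's lemma gives $k\kappa_0\in L^1$. For a.e. $t$, a limit of difference quotients gives a vector $a$, tangent to $W(t)$ at $\bar w(t)$, such that
$$|a|=\kappa_0(t),\qquad \nabla_w\bar b\,a=0,\qquad \nabla_w\bar g_i\cdot a\le-1\quad(i\in\mathcal I_a(t)).$$
Let $\beta$ be the vector on the right of (2). Then $|r|\le\beta\cdot a\le\kappa_0|\beta|$, and (H5) gives $|q|\le M(|\beta|+K|r|)$. This is (H6).

We next show that (H7) is exactly the condition required.

**Theorem 3.2.** *Let $\bar x\in W^{1,1}$ and a measurable $\bar w$ be such that $(\bar x(t),\bar w(t))$ is feasible for a.e. $t$. Let $k>0$ be integrable. Assume* (H3)–(H6) *with $R=\varepsilon$, the inequality in* (H6) *being required for all $\zeta\in\operatorname{co}N_{W(t)}(\bar w(t))$. Assume also that there is $e\in\mathbb R^n\setminus\{0\}$ such that, for a.e. $t$,*
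$$\nabla_xb\,e=0\quad\text{and}\quad\nabla_xg_i\cdot e\ge1\ \ (i=1,\dots,m_g)\quad\text{on }T_\varepsilon(t).\tag{5}$$
*Then the following are equivalent.*

(A) *Hypothesis* (H7) *holds.*

(B) *Whenever $f,L,l,C$ satisfy* (H1) *and* (H2) *with this $k$, and $(\bar x,\bar w)$ is a weak local minimizer for* (P), *there are multipliers satisfying* (ii)–(v) *with $\lambda+\|p\|_\infty>0$.*

The convex hull in (H6) is no restriction if $W(t)$ is convex or (R) holds. Some assumption like (5) is needed to ensure that the inequalities restrict the state. It can always be arranged by adjoining a state $y$ with $\bar y=0$ and replacing $g_i$ by $g_i+y$. This leaves $\sigma$ unchanged and preserves (H3)–(H6) and (R).

**Proof.** Theorem 3.1, with a smaller $\varepsilon$ if necessary, shows that (A) implies (B).

Suppose that (H7) fails, and put $\theta=K|e|\kappa$. If (H7)(a) fails, take $c_0=1$. Otherwise (H7)(b) fails, and we choose $c_0$ with
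$$0<c_0<\liminf_{h\downarrow0}\frac1h\int_0^1k(t)[\sigma(t,h)-\theta(t)h]^+dt.\tag{6}$$
The lower limit is positive: if it were zero, (H7)(b) would follow from $k\theta\in L^1$.

Let $y(t,x)=(x-\bar x(t))\cdot e/|e|^2$ and define
$$f=\dot{\bar x}(t),\qquad L=k(t)\big[|w-\bar w(t)|-\theta(t)y(t,x)\big]^+,$$
$$l(x_0,x_1)=-c_0\,y(0,x_0),\qquad C=(\bar x(0)+\mathbb Re)\times\mathbb R^n.$$
These data satisfy (H1) and (H2), with $k_0=Kk\kappa$. The cost of $(\bar x,\bar w)$ is zero.

Every process has $x=\bar x+he$ for a constant $h$, and its cost is nonnegative if $h\le0$. Suppose that $h>0$ and the process lies in $T_\delta(t)$ a.e., where $\delta\le\varepsilon$. By (5),
$$b(t,\bar x(t),w(t))=0,\qquad g_i(t,\bar x(t),w(t))\le-h.$$
Hence $\sigma(t,h)\le|w(t)-\bar w(t)|\le\delta$ a.e. If (H7)(a) fails, this is impossible for small $\delta$, because $\sigma$ is monotone in $h$. In the other case, (6) makes the cost positive for small $\delta$. So $(\bar x,\bar w)$ is a weak local minimizer.

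Now let (ii)–(v) hold. By (ii), for a.e. $t$ there are $s\in[0,1]$ and $a\in B$ such that
$$-\dot p=\nabla_x(q\cdot\bar b+r\cdot\bar g)+\lambda sk\theta\,e/|e|^2,\qquad\zeta=\nabla_w(q\cdot\bar b+r\cdot\bar g)-\lambda sk\,a.$$
The second equation and (H6) give $|(q,r)|\le\lambda sk\kappa$. The first equation and (5) then give
$$-\dot p\cdot e\ge-K|e|\lambda sk\kappa+\lambda sk\theta=0.$$
By (v), $p(1)=0$ and $p(0)\cdot e=-\lambda c_0$. Since $p\cdot e$ is nonincreasing, $\lambda=0$. It follows that $q=0$, $r=0$ and $p\equiv0$. Thus (B) fails. □

Hypothesis (H7) can be checked by combining a Hölder estimate for $\sigma$ with a bound on the time during which a constraint is nearly active without being active. Set
$$\nu(h)=\operatorname{meas}\{t:\ 0<-\bar g_i(t)\le h\text{ for some }i\}.$$

**Corollary 3.3.** *Let $(\bar x,\bar w)$ be a weak local minimizer. Assume* (H1)–(H3), *with $k$ bounded, and* (R). *Suppose that, for some $A>0$ and $\gamma\in(0,1]$, we have $\sigma(t,h)\le Ah^\gamma$ for a.e. $t$ and all small $h$, and*
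$$\liminf_{h\downarrow0}h^{\gamma-1}\nu(h)=0.\tag{7}$$
*Then the conclusions of Theorem 3.1 hold for some $R>0$.*

**Proof.** Only (H7)(b) needs to be checked. Fix $t$. Let $G(u)$ consist of $b$ and the $g_i$ with $i\in\mathcal I_a(t)$, evaluated at $(t,\bar x(t),\bar u(t)+u,\bar v(t))$. Let $Q$ be a right inverse of $\Upsilon(t)$ with $|Q|\le1/s_0$.

By (R), $|\nabla G-\Upsilon(t)|\le s_0/2$ on a ball whose radius does not depend on $t$. For small $|y|$, the map $a\mapsto y+a-G(Qa)$ is therefore a $\frac12$-contraction of $2|y|B$ into itself. Taking $y=(0,-h,\dots,-h)$, we obtain $u$ with $G(u)=y$ and $|u|\le A_1h$, where $A_1$ does not depend on $t$ or $h$.

Let $A_2=KA_1+1$. At this control, every constraint with $-\bar g_i(t)>A_2h$ also satisfies $g_i\le-h$. So $\sigma(t,h)\le A_1h$ outside a set of measure $\nu(A_2h)$, and
$$\int_0^1[\sigma(t,h)/h-A_1]^+dt\le Ah^{\gamma-1}\nu(A_2h).$$
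By (7), the right side tends to zero along a sequence. This gives (H7)(b). □

For $\gamma=1$, condition (7) is automatic. The same contraction argument shows that $\gamma=1$ is available when the nearly active constraints have uniform full rank. If the process meets the constraints transversally, in the sense that $\nu(h)=O(h)$, then any $\gamma>0$ suffices.

**Example 3.4.** Take $n=d=1$, $W=\mathbb R$, $k$ constant and $(\bar x,\bar w)=(0,0)$. Impose the single constraint
$$x\le|w|^{1/\gamma}+s(t),$$
where $0<\gamma<1$ and $s$ is measurable and positive a.e. Conditions (R) and (5) hold, and $\sigma(t,h)=([h-s(t)]^+)^\gamma$ for small $h$. Thus $\sigma(t,h)/h\to0$ a.e., and
$$(h/2)^\gamma\nu(h/2)\le\int_0^1\sigma(t,h)\,dt\le h^\gamma\nu(h).$$
By Vitali's theorem, (H7) is equivalent to (7). By Theorem 3.2, condition (7) is therefore sharp for every $\gamma\in(0,1)$.

For $s(t)=t^\alpha$ with $\alpha>0$, statement (B) holds if and only if
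$$\gamma+1/\alpha>1.$$
For every $\alpha$, the feasible point $(s(t),0)$ has normal $(1,0)$. So the bounded slope condition of [6] fails on every tube.

For $\gamma=\frac12$ and $s(t)=t^2(1-\log t)$, condition (7) holds. However, for small $t$ we have $\sigma(t,2s(t))/(2s(t))=1/(2\sqrt{s(t)})$, which is not integrable. Hence (H7) is strictly weaker than a bound $\sigma(t,h)\le\theta(t)h$ for all small $h$ with $\theta\in L^1$.

**Example 3.5.** The active constraints may also degenerate. For $x\le w^2-t$ and $(\bar x,\bar w)=(0,\sqrt t)$, the constraint is always active and $\nabla_w\bar g=-2\sqrt t$. So (R) fails. But for small $h$,
$$\sigma(t,h)=\sqrt{t+h}-\sqrt t\le\min\{\sqrt h,\ h/(2\sqrt t)\}.$$
Thus (H4)–(H7) hold for every bounded $k$.

## 4. Proof of Theorem 3.1

We first prove a result for an arbitrary closed constraint set. Let (Q) be the problem obtained from (P) by replacing the pointwise constraints with
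$$(x(t),w(t))\in\Gamma(t)\quad\text{a.e.},$$
where $\Gamma$ is measurable with closed values. In (Q) we assume that $C$ is closed, $l$ is globally Lipschitz, and (H1) holds on the whole space.

Let $\mu\ge1$ and $h>0$. A vector $c\in\mathbb R^d$ is *$(\mu,h)$-regular at $t$* if $(\bar x(t),c)\in\Gamma(t)$ and

$$\left.\begin{array}{l}(x,w)\in\Gamma(t),\quad(\alpha,\beta)\in N_{\Gamma(t)}(x,w),\\ |x-\bar x(t)|\le h,\quad|w-c|\le\mu h\end{array}\right\}\ \Longrightarrow\ |\alpha|\le\mu|\beta|.\tag{8}$$

This property persists when $h$ is reduced. We call $c$ *regular at $t$* if it holds for some $\mu$ and $h$.

For measurable $c(\cdot)$ and $\mu(\cdot)$, the set of times at which $c(t)$ is $(\mu(t),h)$-regular is Lebesgue measurable. Indeed, $t\mapsto\operatorname{gph}N_{\Gamma(t)}$ is measurable [14, Theorem 14.26], so the times at which (8) fails form the projection of an $\mathcal L\times\mathcal B$ measurable set.

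**Proposition 4.1.** *Let $(\bar x,\bar w)$ be a global minimizer for* (Q). *Suppose there are numbers $h_j\downarrow0$ and measurable functions $c_j,\mu_j,\mu$, with $1\le\mu_j\le\mu$ and $k\mu\in L^1$, such that $c_j(t)$ is $(\mu_j(t),h_j)$-regular at a.e. $t$ and*
$$\int_0^1k|c_j-\bar w|\,dt=o(h_j).\tag{9}$$
*Let $D(t,\lambda,p)$ be the set of $\eta$ such that*
$$(\eta,0)\in\partial(\lambda L-p\cdot f)(t,\bar x(t),\bar w(t))+(\alpha,\beta)$$
*for some $(\alpha,\beta)\in N_{\Gamma(t)}(\bar x(t),\bar w(t))$ with $|\alpha|\le\mu(t)|\beta|$.*

*Then there are $\lambda\ge0$ and $p\in W^{1,1}$ satisfying* (i) *and* (v) *such that, for a.e. $t$,*
$$\dot p(t)\in\operatorname{co}D(t,\lambda,p(t))\tag{10}$$
*and* (3) *holds for every $w$ that is regular at $t$.*

The case $c_j=\bar w$, $\mu_j=\mu$ is essentially the bounded slope setting of [6]. Steps 1–4 prove the proposition, and Steps 5 and 6 deduce Theorem 3.1.

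In Steps 1–4 we may take $L\equiv0$. To see this, adjoin a state $y$ with $\dot y=L$ and $y(0)=0$, and add $y(1)$ to the endpoint cost. The hypotheses are preserved. By (10) and (v), the new costate component is the constant $-\lambda$, which gives the stated conclusions.

**Step 1.** *A Lipschitz penalty for the constraint.*

Fix $t$ and omit it from the notation. Let $\mathcal C$ be a nonempty finite set of pairs $(c,\mu)$ such that each $c$ is $(\mu,h)$-regular, with a common $h$. Define
$$\phi_{c,\mu}(w)=2\big[|w-c|-\mu h/8\big]^+,\qquad\phi=\min_{(c,\mu)\in\mathcal C}\phi_{c,\mu},$$
$$\Theta(x,w)=\min_{(c,\mu)\in\mathcal C}\ \min_{(x',w')\in\Gamma}\big\{4\mu|x-x'|+|w-w'|+\phi_{c,\mu}(w')\big\}.$$

**Lemma 4.2.**

(a) *$\Theta$ is nonnegative and globally Lipschitz, with rank $4\max_{\mathcal C}\mu$ in $x$ and rank $1$ in $w$. Also $\Theta(\bar x,c)=0$ for each $(c,\mu)\in\mathcal C$.*

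(b) *If $|x-\bar x|\le h/8$, then*
$$\Theta(x,w)=\min\{|w-w'|+\phi(w'):(x,w')\in\Gamma\}.$$

(c) *If $z=(x,w)\in\Gamma$, $|x-\bar x|<h/8$ and $|w-c|<\mu h/8$ for some $(c,\mu)\in\mathcal C$, then $\partial\Theta(z)\subset N_\Gamma(z)$.*

**Proof.** Part (a) is immediate.

For (b), fix $(c,\mu)$ and let $(x',w')$ attain the inner minimum. It suffices to show that $x'=x$. Comparison with $(\bar x,c)\in\Gamma$ gives
$$4\mu|x-x'|+|w-w'|+2|w'-c|-\mu h/4\le\mu h/2+|w-c|.$$
By the triangle inequality, $4\mu|x-x'|+|w'-c|\le3\mu h/4$. So $(x',w')$ lies in the box in (8). If $x'\ne x$, Fermat's rule and the sum rule give $(\alpha,\beta)\in N_\Gamma(x',w')$ with $|\alpha|=4\mu$ and $|\beta|\le3$. This contradicts (8).

For (c), note that $\Theta(z)=0$ and that $\phi$ vanishes near $w$. Let $\xi$ be a Fréchet subgradient of $\Theta$ at a point $z_1=(x_1,w_1)$ close to $z$. Let $w_1'$ attain the minimum in (b) for $z_1$, and put $z_1'=(x_1,w_1')$. Since $|w_1-w_1'|\le\Theta(z_1)$, we have $z_1'\to z$ as $z_1\to z$. In particular, $\phi$ vanishes near $w_1'$.

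For small $a$ with $z_1'+a\in\Gamma$, it follows that
$$\Theta(z_1+a)\le|w_1-w_1'|=\Theta(z_1).$$
Hence $\xi\cdot a\le o(|a|)$, so $\xi$ is a Fréchet normal to $\Gamma$ at $z_1'$. Letting $z_1\to z$ proves (c). □

Choose measurable functions $w^1,w^2,\dots$ whose values form, for a.e. $t$, a dense subset of
$$S(t)=\{w:(\bar x(t),w)\in\Gamma(t)\}.$$
Fix an integer $I\ge1$ until Step 4, and consider only those $j$ with $h_j\le I^{-2}$.

Let $\mathcal C_j(t)$ consist of $(c_j(t),\mu_j(t))$ and of the pairs $(w^i(t),I)$, $i\le I$, for which $w^i(t)$ is $(I,I^{-2})$-regular at $t$. Let $\phi_j(t,\cdot)$ and $\Theta_j(t,\cdot,\cdot)$ be the functions built from $\mathcal C_j(t)$ and $h_j$. They are measurable in $t$. Put $\hat\mu=\max\{\mu,I\}$, so that $k\hat\mu\in L^1$.

**Step 2.** *Ekeland's principle and exactness of the penalty.*

Let $\mathcal X$ be the space of pairs $(a,w)$, with $a\in\mathbb R^n$, $w$ measurable and $k|w-\bar w|\in L^1$. It is complete for the metric
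$$\Delta((a,w),(a',w'))=|a-a'|+\int_0^1k|w-w'|\,dt.$$
Each pair determines a solution of $\dot x=f(t,x,w)$, $x(0)=a$. With $E=\exp\|k_0\|_{L^1}$, Gronwall's inequality gives, for two pairs,
$$|x(t)-x'(t)|\le E\Big(|a-a'|+\int_0^tk|w-w'|\,ds\Big).\tag{11}$$

Let $K_1\ge1$ be a Lipschitz constant of $l$. Define
$$\Psi_j(x_0,x_1)=\max\{l(x_0,x_1)-l(\bar x(0),\bar x(1))+h_j^2,\ \operatorname{dist}_C(x_0,x_1)\},$$
$$m(t)=(K_1E+2)\exp\Big(4E\int_t^1k\hat\mu\,ds\Big),$$
$$J_j(a,w)=\Psi_j(x(0),x(1))+\int_0^1m(t)k(t)\,\Theta_j(t,x(t),w(t))\,dt.$$
The functional $J_j$ is continuous and nonnegative on $\mathcal X$. By (11) and Lemma 4.2(a),
$$J_j(\bar x(0),c_j)\le h_j^2+E\big(K_1+4m(0)\|k\hat\mu\|_{L^1}\big)\int_0^1k|c_j-\bar w|\,dt=:\delta_j^2h_j.$$
Here $\delta_j>0$, and $\delta_j\to0$ by (9).

Ekeland's principle gives $(a_j,w_j)\in\mathcal X$ which minimizes $J_j+\delta_j\Delta(\cdot,(a_j,w_j))$ and satisfies
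$$\Delta((a_j,w_j),(\bar x(0),c_j))\le\delta_jh_j.$$
Let $x_j$ be its trajectory. By (9) and (11), and after passing to a subsequence,
$$\|x_j-\bar x\|_\infty=o(h_j),\qquad (w_j-c_j)/h_j\to0\ \text{ a.e.},\qquad w_j\to\bar w\ \text{ a.e.}\tag{12}$$
We may assume that $\delta_j\le1$ and $\|x_j-\bar x\|_\infty<h_j/8$ for all $j$.

We claim that
$$z_j(t):=(x_j(t),w_j(t))\in\Gamma(t)\quad\text{a.e.}\tag{13}$$
By Lemma 4.2(b) there is a measurable $w'$ such that, a.e.,
$$(x_j,w')\in\Gamma(t),\qquad\Theta_j(t,x_j,w_j)=|w_j-w'|+\phi_j(t,w').$$
The function $\psi=k|w_j-w'|$ is bounded by $k\Theta_j(t,x_j,w_j)$. So it is integrable, and $(a_j,w')\in\mathcal X$. Let $x'$ be the trajectory of this pair. Since $\Theta_j(t,x_j,w')\le\phi_j(t,w')$, inequality (11) gives
$$\Theta_j(t,x',w')\le\Theta_j(t,x_j,w_j)-|w_j-w'|+4\hat\mu(t)E\int_0^t\psi\,ds.$$
The term $\Psi_j$ increases by at most $K_1E\int_0^1\psi\,ds$. The minimality of $(a_j,w_j)$ and Fubini's theorem now yield
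$$0\le\int_0^1\psi(s)\Big(K_1E+\delta_j-m(s)+4E\int_s^1mk\hat\mu\,dt\Big)ds=(\delta_j-2)\int_0^1\psi\,ds,$$
where the equality follows from the definition of $m$. So $\psi=0$ a.e., which proves (13).

It follows that
$$\Psi_j(x_j(0),x_j(1))>0.\tag{14}$$
Otherwise $(x_j,w_j)$ would be a process for (Q) of lower cost than $(\bar x,\bar w)$.

**Step 3.** *Necessary conditions and the limit $j\to\infty$.*

Apply Proposition 2.1 to $(x_j,w_j)$, with endpoint cost $\Psi_j+\delta_j|x(0)-a_j|$ and integrand
$$\Lambda_j=mk\,\Theta_j+\delta_jk\,|w-w_j(t)|.$$
We obtain $p_j\in W^{1,1}$ such that
$$(p_j(0),-p_j(1))\in\partial\Psi_j(x_j(0),x_j(1))+\delta_jB\tag{15}$$
and $\dot p_j(t)\in\operatorname{co}D_j(t)$ a.e. Here $D_j(t)$ is the set of $\eta$ with
$$(\eta,0)\in\partial(-p_j(t)\cdot f)(t,z_j(t))+m(t)k(t)\,\partial\Theta_j(t,z_j(t))+\{0\}\times\delta_jk(t)B.\tag{16}$$

We have $|p_j(1)|\le K_1+1$, and every $\eta\in D_j(t)$ satisfies $|\eta|\le k_0|p_j|+4mk\hat\mu$. By Gronwall's inequality the $p_j$ are uniformly bounded. So Lemma 2.2 applies and gives a limit $p$ along a subsequence.

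*Adjoint inclusion.* Fix $t$ outside a null set. By (12) and $\mu_j\ge1$, we have $|w_j(t)-c_j(t)|<\mu_j(t)h_j/8$ for all large $j$. By (13), Lemma 4.2(c) and (8), the middle term of (16) then consists of vectors $(\alpha,\beta)\in N_{\Gamma(t)}(z_j(t))$ with $|\alpha|\le\mu(t)|\beta|$.

All terms in (16) are bounded. By the sum rule, replacing $p_j(t)$ with $p(t)$ in the first term produces an error that tends to zero. The closed graph property therefore gives $D_\infty(t)\subset D(t,\lambda,p(t))$, a set that does not depend on $\lambda$ because $L\equiv0$. This proves (10).

*Transversality and nontriviality.* By (15) and the maximum rule, there are $\lambda_j\in[0,1]$ and $n_j\in\partial\operatorname{dist}_C(x_j(0),x_j(1))$ such that
$$(p_j(0),-p_j(1))\in\lambda_j\partial l(x_j(0),x_j(1))+(1-\lambda_j)n_j+\delta_jB.$$
If $\lambda_j<1$, the distance term attains the maximum in $\Psi_j$, and it is positive by (14). In that case $n_j$ is a unit normal to $C$ at a point nearest to $(x_j(0),x_j(1))$.

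Pass to a subsequence with $\lambda_j\to\lambda$ and $n_j$ convergent. In the limit we obtain (v), and $|(p(0),p(1))|=1$ if $\lambda=0$. Thus $\lambda+\|p\|_\infty>0$.

*Weierstrass condition.* Let $i\le I$, and suppose that $w=w^i(t)$ is $(I,I^{-2})$-regular at $t$. The minimum condition in Proposition 2.1 and $\Lambda_j\ge0$ give
$$p_j\cdot f(t,x_j,w)-p_j\cdot f(t,x_j,w_j)\le\Lambda_j(t,x_j,w)\le4mk\hat\mu|x_j-\bar x|+\delta_jk|w-w_j|.$$
The right side tends to zero. So (3) holds for these $w$, for a.e. $t$.

**Step 4.** *The limit $I\to\infty$.*

Denote the multipliers of Step 3 by $(\lambda^I,p^I)$, scaled so that $\lambda^I+\|p^I\|_\infty=1$. The map $(\lambda,p)\mapsto D(t,\lambda,p)$ has closed graph. In its definition we necessarily have $|\beta|\le k(\lambda+|p|)$, and so
$$D(t,\lambda,p)\subset(k_0(t)+k(t)\mu(t))(\lambda+|p|)B.\tag{17}$$
This bound does not depend on $I$. Lemma 2.2 gives a subsequential limit $(\lambda,p)$ which satisfies (10), (v) and $\lambda+\|p\|_\infty=1$. By (17) and Gronwall's inequality, $\lambda+|p(t)|$ cannot vanish at any time. This is (i).

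The regular vectors form a relatively open subset of $S(t)$, so the regular $w^i(t)$ are dense among them. Each regular vector is $(I,I^{-2})$-regular for all large $I$. Hence, for a.e. $t$, inequality (3) holds for each regular $w^i(t)$. By continuity it holds for every regular $w$. Proposition 4.1 is proved.

**Step 5.** *Construction of the functions $c_j$ for* (P).

Assume the hypotheses of Theorem 3.1. Let $\Gamma(t)$ be the set of points of $T_{\varepsilon,R}(t)$ that are feasible at $t$. Compose $[L,f](t,\cdot,\cdot)$ with the projection onto $T_{\varepsilon,R}(t)$, and compose $l$ with the projection onto the set in (H2). This gives a problem (Q) for which $(\bar x,\bar w)$ is a global minimizer.

**Lemma 4.3.** *Let $z\in\Gamma(t)$ be $\mu$-qualified and interior to $T_{\varepsilon,R}(t)$. Then every $(\alpha,\beta)\in N_{\Gamma(t)}(z)$ has the form*
$$(\alpha,\beta)=(0,\zeta)-\nabla(q\cdot b+r\cdot g)(t,z),\qquad(q,r,\zeta)\in\mathcal M(t,z),\tag{18}$$
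*and satisfies $|\alpha|\le\mu\,|\nabla_x[b,g](t,z)|\,|\beta|$. All points of $\Gamma(t)$ near $z$ are $2\mu$-qualified.*

**Proof.** Condition (2) implies the qualification in the normal cone formula [14, Theorem 6.14], which gives (18). The estimate then follows from (2).

If the last assertion failed, there would be feasible points $z_i\to z$ and triples $(q_i,r_i,\zeta_i)\in\mathcal M(t,z_i)$ with
$$|(q_i,r_i)|=1,\qquad|\nabla_w(q_i\cdot b+r_i\cdot g)(t,z_i)-\zeta_i|<1/(2\mu).$$
These triples are bounded. Any cluster point belongs to $\mathcal M(t,z)$ and violates (2). □

By the lemma, every $w$ considered in (vi) is regular at $t$. Put
$$\mu_0=KM,\qquad\mu(t)=\max\{\mu_0,\,2K\kappa(t)\}.$$
By (H6) and the lemma, for a.e. $t$ the vector $\bar w(t)$ is $(\mu(t),h)$-regular for all $h$ below a threshold that depends on $t$.

Take the sequence $h_j$ in (H7)(b), and set
$$h_j'=\frac{h_j}{2K(1+\mu_0)}.$$
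Let $Z_j$ be the set of times at which $\bar w(t)$ is not $(\mu(t),h_j')$-regular. These sets are measurable and decrease to a null set, so $\operatorname{meas}Z_j\to0$.

By (H7)(a), after discarding finitely many indices we have $\sigma(t,h_j)+(1+\mu_0)h_j'<\varepsilon$ a.e. Choose a measurable $\tilde w_j$ attaining $\sigma(\cdot,h_j)$. The box
$$|x-\bar x(t)|\le h_j',\qquad|w-\tilde w_j(t)|\le\mu_0h_j'$$
lies in the interior of $T_\varepsilon(t)$. On it, (H4) gives
$$g_i\le-h_j+K(1+\mu_0)h_j'<0\quad\text{for every }i.$$
By (H5), all feasible points of the box are therefore $M$-qualified. By Lemma 4.3, $\tilde w_j(t)$ is $(\mu_0,h_j')$-regular.

Define
$$(c_j(t),\mu_j(t))=\begin{cases}(\bar w(t),\mu(t)),&t\notin Z_j,\\(\tilde w_j(t),\mu_0),&t\in Z_j.\end{cases}$$
Then $c_j(t)$ is $(\mu_j(t),h_j')$-regular a.e. By the uniform integrability in (H7)(b),
$$\frac1{h_j'}\int_0^1k|c_j-\bar w|\,dt=2K(1+\mu_0)\int_{Z_j}k(t)\frac{\sigma(t,h_j)}{h_j}\,dt\to0.$$
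So Proposition 4.1 applies with the sequence $h_j'$. It yields $(\lambda,p)$ satisfying (i), (v), (vi) and (10).

**Step 6.** *The multipliers $q$, $r$ and $\zeta$.*

Fix $t$ outside a null set, and write $\bar z=(\bar x(t),\bar w(t))$. By (10) and (18), $\dot p(t)$ is a convex combination of vectors $\eta$, each of which satisfies
$$(\eta,-\zeta)\in\partial(\lambda L-p(t)\cdot f)(t,\bar z)-\nabla(q\cdot b+r\cdot g)(t,\bar z)$$
for some $(q,r,\zeta)\in\mathcal M(t,\bar z)$. The $w$-component of this inclusion shows that
$$|\nabla_w(q\cdot b+r\cdot g)(t,\bar z)-\zeta|\le k(t)(\lambda+|p(t)|).$$
By (H6), each such triple satisfies (4).

Take the same convex combination of the triples, and recall that $\operatorname{co}\partial(-\varphi)=-\operatorname{co}\partial\varphi$ for Lipschitz $\varphi$. We obtain a triple satisfying (iii), (iv), (4) and
$$(-\dot p(t),\zeta)\in\operatorname{co}\partial_{x,w}H_\lambda(t,\bar x(t),p(t),q,r,\bar w(t)).\tag{19}$$
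These conditions define a multifunction of $t$ with measurable graph, so $(q,r,\zeta)$ can be chosen measurably. The functions $q$ and $r$ are integrable by (4). So is $\zeta$, because (19) gives $|\zeta|\le k(\lambda+|p|)+K|(q,r)|$.

Finally, for fixed $t$, $q$ and $r$,
$$H_\lambda(t,x,p',q,r,w)=H_\lambda(t,x,p(t),q,r,w)+(p'-p(t))\cdot f(t,x,w).$$
Since $f(t,\cdot,\cdot)$ is Lipschitz, the last term is strictly differentiable in $(x,p',w)$ at $(\bar x(t),p(t),\bar w(t))$, with gradient $(0,\dot{\bar x}(t),0)$. Hence (19) is equivalent to (ii), and Theorem 3.1 follows. □
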